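# The Complexity of Finding Minimal Lifted Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted belief propagation (BP) groups together ground atoms that pass the same messages at every step. Singla and Domingos (2008) called the coarsest such grouping the minimal lifted network, and stated that their construction returns it. We show that it does not, even for their own example, and we ask how hard the minimal network is to find. For undamped flooding BP in Markov logic with formulas as features, the problem is polynomial-time equivalent to deciding whether a polynomial recurrence is identically zero. The recurrence is over the rationals when the factors are rational, and has one formal parameter when the weights are rational. A single non-clausal formula, with any nonzero weight, makes BP evaluate arbitrary polynomial recurrences exactly. For this formula it is PSPACE-hard to tell whether a ground network of size $N$ lifts to $N^\varepsilon$ nodes or needs $\Omega(N)$. With clauses alone we prove PSPACE-hardness of merging atoms within a fixed tolerance, and leave exact merging open. Finally, color refinement does find the minimal supernodes for pairwise equivalence models with generic weights, a unit clause on every query atom, and no evidence on the query predicate.

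## Introduction

Relational models produce very large ground networks in which much of the computation is repeated. Lifted inference tries to do each repeated computation once. For belief propagation the repeated objects are messages, and the cost of a step is governed by how many different ones there are. It is therefore natural to look for the smallest network that carries all of them.

Singla and Domingos (2008) defined this network, and gave an algorithm, lifted network construction (LNC), that splits sets of atoms until their neighborhoods agree. Their Theorem 1 states that lifted BP gives the same results as ground BP, and that the output of LNC is minimal. Kersting *et al.* (2009) extended the method to general factor graphs. It is a form of color refinement, which takes almost linear time (Berkholz, Bonsma, & Grohe 2017). Later work found further savings. Kersting *et al.* (2010) observed that the syntactic test is pessimistic because influence decays along paths, and merged nodes by inspecting their messages. Singla *et al.* (2014) studied approximate merging, and Luttermann *et al.* (2024) exploited symmetric factors. To our knowledge, no one has asked what it costs to find *all* the exact savings.

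In this paper we answer that question. We first show that LNC can return quadratically many nodes when a constant number suffices. We then show that, unless P = PSPACE, no efficient improvement of it is minimal, or close to minimal, on all models. The reason is that BP with one parity formula can do exact arithmetic. Finding the minimal lifted network turns out to be equivalent to the zeroness problem for polynomial recurrences (Clemente *et al.* 2023), a problem from automata theory. We end with a class of models on which the minimality claim can be recovered.

Our exact lower bounds treat a formula as one factor, as in Richardson and Domingos (2006) and in lifted BP for general factor graphs. The formula we use is a conjunction of four clauses over the same atoms. Singla and Domingos keep each clause as a separate factor. Our counterexample, our upper bound and our hardness result for approximate merging all apply under their convention. Our exact lower bounds do not.

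## Background

### Belief Propagation

All variables are Boolean, and the factor graph has one edge for each occurrence of a variable in a factor. We use undamped sum-product BP with the flooding schedule. Variable messages are uniform at step 0, and for $t\ge0$

$$\mu^t_{f\to x}(x)=\sum_{\sim\{x\}} f(\mathbf x)\prod_{y\in nb(f)\setminus\{x\}}\mu^t_{y\to f}(y),\qquad \mu^{t+1}_{x\to f}(x)=\prod_{h\in nb(x)\setminus\{f\}}\mu^t_{h\to x}(x).\tag{1}$$

The *marginal* of $x$ at step $t+1$ is the normalized product of all the $\mu^t_{h\to x}$. Evidence sets the inconsistent entries of each factor to zero. An unobserved variable therefore receives the messages it would receive if the observed ones were replaced by their values.

Rescaling a message changes no marginal, so we always compare messages after normalizing them. The *bias* of a message or marginal $\mu$ is $\mu(\text{true})-\mu(\text{false})$. Multiplying two messages combines their biases by

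$$a\oplus b=\frac{a+b}{1+ab}=\tanh(\operatorname{artanh}a+\operatorname{artanh}b).$$

On $(-1,1)$ this operation is associative and commutative, and $a\oplus(-a)=0$.

### Markov Logic

A Markov logic network (MLN) is a finite set of function-free formulas with finite real weights. Given a set of constants, it has one variable per ground atom and one factor per ground formula. The factor is $e^w$ if the formula is true and 1 otherwise. A grounding that the evidence already satisfies sends only uniform messages to its unobserved atoms. In our complexity results the MLN is fixed, and the input is the list of constants and the evidence. We write $N$ for the number of ground atoms and ground formulas.

### Polynomial Recurrences

Let $R$ be $\mathbb Q$ or the polynomial ring $\mathbb Q[\tau]$. An instance of $\mathrm{ZERO}(R)$ consists of a vector $z_0\in R^k$ and an arithmetic circuit computing a polynomial map $P:R^k\to R^k$ and a polynomial $q:R^k\to R$. The question is whether $u_r=q(P^r(z_0))$ is zero for all $r\ge0$.

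Clemente *et al.* (2023) showed that zeroness over $\mathbb Q$ is PSPACE-hard. Both problems are decidable, by a standard argument (Benedikt *et al.* 2017). Over the fraction field of $R$, the ideals $I_j=\langle q,q\circ P,\dots,q\circ P^j\rangle$ form an increasing chain, so Gröbner basis computations eventually find a $j$ with $I_{j+1}=I_j$. Every later iterate then lies in $I_j$, and it suffices to test $u_0,\dots,u_j$.

## Minimal Lifted Networks

The following definitions spell out Singla and Domingos's requirement that grouped nodes exchange identical messages throughout BP.

**Definition 1** The *trajectory* of an edge is the sequence, over all steps, of the two normalized messages that cross it. Two groundings of a predicate belong to the same *supernode* if their edges can be matched one to one, so that matched edges come from the same first-order formula and have the same trajectory. Two groundings of a formula belong to the same *superfeature* if their edges have the same trajectories, position by position.

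**Definition 2** The *minimal lifted network* consists of these supernodes and superfeatures. Its *size* is their total number.

LNC never looks at a message. It returns the coarsest refinement of the evidence partition that is stable under its join and projection steps. This can be far from minimal.

**Proposition 1** For the Friends & Smokers MLN of Singla and Domingos, with any weights, there are evidence sets on $n+2$ people for which the minimal lifted network has size $O(1)$, while LNC returns at least $n^2$ superfeatures.

*Proof.* Apart from unit clauses and `Smokes(x)` ⇒ `Cancer(x)`, the MLN has the clause `Smokes(x)` ∧ `Friends(x,y)` ⇒ `Smokes(y)`, of weight $w$. Let `Friends` be true along a directed cycle $1\to2\to\dots\to n\to1$ and on the pairs $(A,1)$ and $(1,B)$, and false elsewhere. Let $A$ be a known smoker and $B$ a known nonsmoker. All other atoms are unknown.

At every step the clauses for $(A,1)$ and $(1,B)$ send `Smokes(1)` the odds $e^w$ and $e^{-w}$, which cancel. The messages around the cycle are thus the same as without these two friendships, and so are invariant under rotation. Hence there are only $O(1)$ different trajectories, and the atoms `Smokes(2)`, …, `Smokes(n)` form one supernode. Every other predicate also has $O(1)$ supernodes, and every clause has $O(1)$ superfeatures.

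LNC isolates `Smokes(1)` in its first iteration, and the next person on the cycle in each later one. It ends with $n$ singleton supernodes, whose pairs give $n^2$ superfeatures. □

Simplifying clauses by the evidence, or ignoring argument order, still leaves $\Omega(n)$ supernodes, because the distance from person 1 is still recorded. The published minimality proof assumes that atoms in different supernodes send different messages. Here `Smokes(1)` and `Smokes(2)` receive different messages but send the same ones around the cycle. The other half of the original theorem, that BP on the output of LNC agrees with ground BP, is not affected.

This particular cancellation is easy to detect. We now show that cancellations in general are not.

**Table 1:** The two MLNs used in the lower bounds. The predicates `G` and `I` are fully observed, and are false unless stated otherwise.

| MLN | Formula | Weight |
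|---|---|---|
| $\mathbf M_w$ | `G(x,y,z)` ⇒ (`S(x)` ⇔ (`S(y)` ⇔ `S(z)`)) | $w$ |
| $\mathbf M'_w$ | ¬`S(x)` | $2w$ |
| | ¬`G(x,y,z)` ∨ ¬`S(x)` ∨ ¬`S(y)` ∨ ¬`S(z)` | $-w$ |
| | ¬`I(x,y)` ∨ `S(x)` ∨ ¬`S(y)` | $-w$ |

### Directed Computation

Consider $\mathbf M_w$ in Table 1, with $w\ne0$, and put $\theta=\tanh(w/2)$. We identify a constant with its `S` atom. A grounding with a true `G` atom is proportional to $1+\theta\sigma_x\sigma_y\sigma_z$, where true is $+1$ and false is $-1$. It sends each of its atoms the bias

$$\theta\cdot(\text{product of the biases received from the other two}).\tag{2}$$

Observed atoms count as $\pm1$. This is the parity-check rule of Gallager (1963).

The obstacle to computing with BP is that messages also flow backward. By (2), however, an atom that sends bias 0 cuts the link between the other two. If the inputs and the output of a factor are active at alternate steps, nothing ever flows back.

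**Definition 3** A *signal system* is a list of sequences $s_1,\dots,s_m$. Each $s_i(0)$ is the $\oplus$-sum of $\ell_i\ge0$ copies of $\theta^3$, and

$$s_i(n+1)=\bigoplus_{j=1}^{k_i}\kappa_{ij}\,\theta\,s_{a_{ij}}(n)\,s_{b_{ij}}(n),\qquad \kappa_{ij}=\pm1.$$

Terms may be repeated, and an empty sum is 0. All terms and copies are listed explicitly.

**Lemma 1** From a signal system we can compute in polynomial time constants and evidence for $\mathbf M_w$, independent of $w$, with the following property. For each $i$ and each parity $\pi\in\{0,1\}$, there is an atom whose marginal has bias $s_i(n)$ at step $n+2$ for all $n\ge 0$ with $n\equiv\pi\pmod 2$, and bias 0 at all other steps.

*Proof.* We first build a *source*, which delivers one pulse of sign $\eta=\pm1$ to an atom $v$. Take observed constants $T$ and $T_+$ that are true, and $T_-$ that is false. With fresh constants $e_1,\dots,e_4$, make `G` true on

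$$(v,e_1,e_2),\quad(e_1,T,T_+),\quad(e_2,T,T_\eta),\qquad(v,e_3,T),\quad(e_3,e_4,T),\quad(e_4,T,T_{-\eta}).$$

On the unobserved atoms, these factors form two trees hanging from $v$. Their messages toward $v$ therefore do not depend on the rest of the network. By (2), the first tree sends $\eta\theta^3$ from step 1 on, and the second sends $-\eta\theta^3$ from step 2 on. Both send 0 before that. Their $\oplus$-sum is $\eta\theta^3$ at step 1 and 0 at every other step.

Now create an atom $(i,\pi,\eta,c)$ for each signal $i$, parity $\pi$, sign $\eta$ and copy number $c\le 2\max(1,k_1,\dots,k_m)$. If $\pi=0$, attach $\ell_i$ sources of sign $\eta$ to it. For each $j\le k_i$, add a *gate* by making `G` true on

$$\big((i,\pi,\eta,c),\ (a_{ij},1-\pi,\eta\kappa_{ij},2j-1),\ (b_{ij},1-\pi,+1,2j)\big).$$

The first atom is the gate's output, and the other two are its inputs. The copy numbers ensure that these triples are distinct and contain no repeated atom.

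We claim that at every step $t$:

1. The gate sends 0 to both inputs.
2. It sends $\eta\kappa_{ij}\theta s_{a_{ij}}(n)s_{b_{ij}}(n)$ to its output if $t=n+2$ with $n\ge0$ and $n\not\equiv\pi$, and it sends 0 otherwise.

This holds at step 0. Suppose it holds before step $t$, and consider an atom $(i,\pi,\eta,c)$. If $t<2$ or $t\not\equiv\pi$, then at step $t-1$ the atom received 0 from every gate and a total of 0 from its sources. Its marginal and all its messages to gates are then 0. If $t=n+2$ with $n\equiv\pi$, its marginal has bias $\eta s_i(n)$. This comes from its sources when $n=0$, and from its own gates when $n>0$. By claim 1, it sends this same bias to every gate that reads it.

The inputs and the output of a gate have opposite parities. So at step $t$, either both inputs send 0 or the output sends 0. Equation (2) now gives both claims at step $t$. The atoms $(i,\pi,+1,1)$ have the required marginals. □

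### Exact Arithmetic

Signals shrink at every product, and $\oplus$ is not ordinary addition. We remove both defects by storing numbers as ratios. A *wire* is a pair of signals $(X_1,X_0)$. At a time when they are not both zero, it represents $X=X_1/X_0\in\mathbb R\cup\{\infty\}$.

Table 2 lists the operations available in one step. The last row is the essential one. Both of its entries have the denominator $1+\theta^2X_1X_0Y_1Y_0$, which cancels in the ratio.

**Table 2:** Operations on wires.

| Result | Numerator | Denominator | Valid if |
|---|---|---|---|
| $\pm XY$ | $\pm\theta X_1Y_1$ | $\theta X_0Y_0$ | $\{X,Y\}\neq\{0,\infty\}$ |
| $X/Y$ | $\theta X_1Y_0$ | $\theta X_0Y_1$ | not both $0$, not both $\infty$ |
| $X\oplus Y=\frac{X+Y}{1+XY}$ | $\theta X_1Y_0\oplus\theta X_0Y_1$ | $\theta X_0Y_0\oplus\theta X_1Y_1$ | $Y\ne\pm1$ |

**Theorem 1** From an instance $(u_r)$ of $\mathrm{ZERO}(\mathbb Q)$ we can compute in polynomial time constants and evidence for $\mathbf M_w$, two atoms, and integers $t_0$ and $L$, with the following property. For every $w\ne0$ and every $r\ge0$, the ratio of the two atoms' biases at step $t_0+rL$ is exactly $u_r$. The same holds for $\mathrm{ZERO}(\mathbb Q[\tau])$, with $\tau$ replaced by $\alpha=2/(1+\theta^6)$.

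*Proof.* The initial values allowed by Definition 3 give the wires

$$0=(0,\theta^3),\qquad 1=(\theta^3,\theta^3),\qquad \alpha=(\theta^3\oplus\theta^3,\theta^3).$$

Note that $1<\alpha<2$. Table 2 provides multiplication and negation, and we obtain addition in three stages.

*Adding 2.* Expanding the definition of $\oplus$ gives

$$\big(-\alpha^2(X\oplus\alpha)\big)\oplus\alpha=\frac{\alpha(1-\alpha^2)}{(1-\alpha^2)(\alpha X+1+\alpha^2)}=\frac1{X+\alpha+1/\alpha}.$$

Each operation applied to $X$ here is an invertible fractional linear map, so it is valid for every $X$. Taking the reciprocal, we can add $\alpha+1/\alpha$ to any wire. This constant equals $2/\gamma$, where $\gamma=\alpha\oplus\alpha$. Hence we can compute $X+2=\gamma\,(X/\gamma+2/\gamma)$, and in particular the constants 2 and 4.

*Adding a nonzero number.* For finite $X$ and finite $Y\ne0$, we have $X+Y=(Y/2)(2X/Y+2)$.

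*Adding any number.* For finite $Y$, the numbers $U=(Y+2)^2+2$ and $V=Y^2+2$ are positive, and $U-V=4Y+4$. So

$$X+Y=\big(((4X+U)-V)-4\big)/4,$$

and each addition on the right has a nonzero second operand.

Thus addition, multiplication, negation and division by a nonzero constant each take a bounded number of valid wire operations. Rational constants are built from their binary expansions.

By translating the variables we may assume that $z_0=0$. Arrange the wire operations for $P$ and $q$ in an even number $L$ of levels, each computed from the one before. Values, including $0$, $1$ and $\alpha$, are carried forward by multiplying them by 1. The last level feeds $P(z)$ and these three constants back into level 0. Initialize level 0 with $z_0$ and the constants, and set all other signals to zero.

At time $n$, only the signals of level $n\bmod L$ can be nonzero. By induction, level 0 represents $P^r(z_0)$ at time $rL$. If the wire for $q$ is on level $\ell$, it represents $u_r$ at time $rL+\ell$. Lemma 1 completes the proof, with $t_0=\ell+2$. □

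We can now locate the problem exactly.

**Theorem 2**

1. For every real $w\ne0$, $\mathrm{ZERO}(\mathbb Q)$ reduces in polynomial time to deciding whether two given atoms of $\mathbf M_w$ share a supernode. If $w$ is rational, so does $\mathrm{ZERO}(\mathbb Q[\tau])$.
2. For every fixed MLN, the minimal lifted network can be computed in polynomial time with an oracle for $\mathrm{ZERO}(\mathbb Q)$ if $e^w$ is rational for each weight $w$. It can be computed in polynomial time with an oracle for $\mathrm{ZERO}(\mathbb Q[\tau])$ if each weight is rational. In both cases it is computable.

*Proof.* For part 1, let $s$ be the numerator signal of the wire for $q$ in Theorem 1. It is identically zero iff every $u_r$ is zero. Add a signal $s'$ that is always zero, and two signals that start at zero and satisfy

$$o(n+1)=\theta s(n)^2,\qquad o'(n+1)=\theta s'(n)^2.$$

Since $L$ is even, $o$ can be nonzero only at times of one parity. Compare the atoms that Lemma 1 provides for $o$ and $o'$ at that parity. Each is the output of one gate and lies in no other factor with a true `G` atom. They also have the same number of edges.

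The atom for $o'$ sends and receives only uniform messages. If every $u_r$ is zero, so does the atom for $o$, and the two share a supernode. Otherwise the atom for $o$ receives a nonuniform message at some step, and they do not.

If $w\neq0$ is rational, then $e^w$ is transcendental by the Hermite–Lindemann theorem, and hence so is $\alpha$. A polynomial in $\mathbb Q[\tau]$ then vanishes at $\alpha$ only if it is zero, so the same reduction applies to $\mathrm{ZERO}(\mathbb Q[\tau])$.

For part 2, the ground network has polynomial size, and the unnormalized updates (1) are a polynomial map with a circuit of polynomial size. If each $e^w$ is rational, so are its coefficients. If the weights are rational with common denominator $D$, we can rescale each factor so that its nonzero entries are nonnegative powers of the transcendental number $\tau=e^{1/D}$.

No message is ever the zero vector. Two messages $\mu$ and $\nu$ therefore agree after normalization at every step iff

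$$\mu^t(\text{true})\,\nu^t(\text{false})-\mu^t(\text{false})\,\nu^t(\text{true})=0\quad\text{for all }t.$$

This is one oracle query. Querying all pairs groups the edges by trajectory, and the supernodes and superfeatures can then be read off. □

## Approximate Minimality

The biases in Theorem 1 become extremely small, so one might suspect that the difficulty lies only in exact arithmetic. One might also settle for a network that is nearly minimal. Neither relaxation helps.

We use a standard PSPACE-hard problem. An *alarm network* is a set of bits with given initial values. All bits are updated in parallel, each as the AND or OR of two bits, which may coincide. Each bit is read by a bounded number of others. The question is whether a designated alarm bit ever becomes 1.

To see that this is PSPACE-hard, fix a one-tape machine for a PSPACE-complete language that accepts only with its head on the first cell. Encode each tape cell by a fixed number of bits and their complements. The next content of a cell is then a fixed monotone circuit of three cells. Arrange these circuits in levels, make every gate a bit, and initialize the gates to their values on the starting configuration. The alarm reports that the first cell holds the accepting state.

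We append a *line* of bits $y_1,\dots,y_J$, initially 0. The bit $y_1$ copies the alarm, and $y_{j+1}$ copies $y_j$. If the alarm never fires, the line stays 0. If it first fires at time $n_0$, then $y_j$ first becomes 1 at time $n_0+j$.

**Theorem 3** For every $w\ne0$ there is a $c>0$ such that, for every $\varepsilon>0$, it is PSPACE-hard to distinguish the following cases for $\mathbf M_w$.

1. The minimal lifted network has size at most $N^\varepsilon$.
2. There are $cN$ ground formulas, any two of which receive, at some step and in the same position, messages whose probabilities differ by at least $1/4$.

In the second case, at least $cN$ superfeatures are needed even if messages differing by less than $1/4$ may be merged.

*Proof.* Fix an integer $K\ge4/|\theta|^3$. Let $\rho(0)$ be the $\oplus$-sum of $K$ copies of $\theta^3$, and let $\rho(n+1)$ be the $\oplus$-sum of $K$ copies of $\theta\rho(n)^2$. A sum of $K$ copies of $x$ has absolute value at least $\tanh(K|x|)$. By induction, $|\rho(n)|\ge\tanh1>1/2$ for all $n$.

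Encode a bit at time $n$ by the signal value $0$ or $\rho(n)$. For AND, take $K$ copies of the term $\theta ab$. For OR, take $K$ copies of each of $\theta a^2$, $\theta b^2$ and $-\theta ab$. Both rules preserve the encoding exactly. Apply Lemma 1 to the alarm network with its line. This gives $\Theta(J)$ line atoms and $m$ other constants, where $m$ is polynomial in the input and does not depend on $J$. Choose $J=\lceil(4m)^{1/\varepsilon}\rceil$, assuming without loss of generality that $\varepsilon<1$. Then $N=\Theta(J^3)$ and $N\geq J^3$.

Suppose the alarm never fires. The line atoms then send and receive only uniform messages, and form one supernode. The `G` atoms form two. A ground formula that contains a line atom sends only uniform messages to its unobserved atoms, and so receives their marginals. Its trajectories are therefore determined by the value of its `G` atom and by its triple of constants, with all line constants identified. The size of the minimal network is at most $m+3+2(m+1)^3\le(4m)^3\le N^\varepsilon$.

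Suppose the alarm first fires at time $n_0$. Let $A_j$ be the atom of $y_j$ with parity $(n_0+j)\bmod2$, positive sign and copy number 1. At step $n_0+j+2$, the bias of $A_j$ exceeds $1/2$ in absolute value, while $A_i$ has bias 0 for every $i>j$. No gate has three atoms with copy number 1. So the $J^3$ groundings $(A_i,A_j,A_k)$ all have false `G` atoms, and receive the marginals of their arguments. Any two of them differ in some position, which gives case 2. □

Applied to a binary counter, the same construction gives two atoms, in a domain of $d$ constants, that exchange only uniform messages for $2^{\Omega(d)}$ steps and then differ. Thus no method that watches BP for polynomially many steps can certify a merge by observation alone.

A clause with a finite nonzero weight cannot cut a link exactly, because its outgoing message is strictly monotone in each incoming one. It can do so approximately, and this is enough to make approximate merging hard for MLNs of clauses.

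**Theorem 4** Let $0<\delta<1/2$, and let $w$ be sufficiently large in terms of $\delta$. For every $\varepsilon>0$, it is PSPACE-hard to distinguish the following cases for $\mathbf M'_w$ on $d$ constants.

1. All but $d^\varepsilon$ of the `S` atoms have marginal below $\delta$ at every step $t\geq1$.
2. There are $\Omega(d)$ atoms of `S`, any two of which have marginals differing by more than $1-\delta$ at some step.

*Proof.* We work in log-odds, with asymptotics as $w\to\infty$ that are uniform in the input. Every atom receives $-2w$ from its unit clause. A clause with a true `G` atom sends $\log(1+(e^w-1)pp')$, where $p$ and $p'$ are the probabilities of truth received from its other two atoms. A clause with `I(x,y)` true sends $-\log(1+(e^w-1)p_y)$ to $x$, and at most $w$ to $y$.

Write the rule for each bit as a disjunction of one or two conjunctions $a\wedge b$. Create atoms $(i,\pi,c)$ for each bit $i$, parity $\pi$ and copy $c\in\{1,2\}$. For each conjunction of $i$, add a gate with output $(i,\pi,c)$ and inputs $(a,1-\pi,1)$ and $(b,1-\pi,2)$, by making `G` true on all six orderings of these atoms. An atom $v$ then lies in $D_v$ gate clauses, where $6\le D_v=O(1)$.

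Attach $D_v$ *dampers* to $v$. A damper is a fresh constant $y$ with `I(v,y)` true. Use four fewer dampers if $v$ has parity 0 and its bit is initially 1. The clause of a damper sends $-w+O(1)$ to $v$ at step 0, and $o(1)$ afterward. The marginal of the damper itself is always at most $-w$.

Call $(i,\pi,c)$ *on* at step $n+1$ if $n\equiv\pi$ and bit $i$ is 1 at time $n$. Otherwise call it *off*. We claim that for some constant $C$:

- If an atom is on, its marginal and its messages to the gates that read it are at least $w-C$.
- If an atom is off, its marginal and its messages to all gates are at most $-2w+C$.

At step 0 each gate clause sends $w+O(1)$. The marginals at step 1 are therefore $2w+O(1)$ for atoms that are on, and $-2w+O(1)$ for the others. Omitting one gate message lowers these by $w+O(1)$, so the claim holds at step 1.

Assume the claim at some step. A gate clause sends $o(1)$ to an atom whenever one of its other two atoms is off. By parity, this always applies to the messages sent to the inputs. If both inputs are on, each of the six clauses sends $w-o(1)$ to the output. The relevant values at the next step are thus at least $4w-o(1)$ for atoms that are on, and $-2w+o(1)$ for atoms that are off. This proves the claim.

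Take $J$ so large that the constants outside the line and its dampers number at most $J^\varepsilon$. If the alarm never fires, the line atoms are always off, and case 1 holds. If it fires, choose for each $y_j$ an atom that is on when $y_j$ first becomes 1. At that step the atoms chosen for all later bits are off, and case 2 holds. □

## When Color Refinement Is Minimal

We close with a setting in which the original claim can be recovered. An *equivalence model* has a unit clause `S(x)`, formulas `U`$_k$`(x)` ⇒ `S(x)`, and formulas `F`$_j$`(x,y)` ⇒ (`S(x)` ⇔ `S(y)`). All `U` and `F` atoms are observed, every `F`$_j$`(x,x)` is false, and no `S` atom is observed.

Its *graph* has the constants as nodes, each labeled by its true `U` atoms. It has an undirected edge labeled $j$ for each true `F`$_j$ atom. Color refinement on this graph is LNC with satisfied groundings dropped and the two sides of each equivalence left unordered.

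Call the weights *generic* if their exponentials are algebraically independent over $\mathbb Q$. Almost all weight vectors are generic. The proof below recovers a rooted tree from irreducible factors, an idea used for other tree polynomials by Gordon and McMahon (1989) and, with Eisenstein's criterion, by Loehr and Warrington (2024).

**Theorem 5** In an equivalence model with generic weights, for every domain and evidence, the following are equivalent for two `S` atoms:

1. Color refinement gives them the same color.
2. They share a supernode.
3. They have the same marginal at every step.

*Proof.* Under the stable coloring, induction on the step shows that the trajectory along a graph edge depends only on its label and the colors of its ends. The satisfied groundings at two atoms of one color are equal in number and carry equal trajectories. So 1 implies 2, and 2 clearly implies 3.

It remains to show that 3 implies 1. By genericity we may treat the exponentials of the weights as indeterminates. Let $\lambda$ be the odds sent by the unit clause, let $c_v$ be the product of the odds sent to $v$ by the `U` formulas, and let $b_j=e^{-w_j}$. The monomial $c_v$ determines the label of $v$.

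Consider a labeled rooted tree $T$ with root $v$ and subtrees $T_i$, attached by edges labeled $j_i$. Define

$$Z^1_T=\lambda c_v\prod_iP_{j_i,T_i},\qquad Z^0_T=\prod_iQ_{j_i,T_i},$$

$$P_{j,T}=Z^1_T+b_jZ^0_T,\qquad Q_{j,T}=b_jZ^1_T+Z^0_T.$$

By (1), the odds of $v$ at step $t+1$ are $R_T=Z^1_T/Z^0_T$, where $T$ is the tree of non-backtracking walks of length at most $t$ from $v$ (Weiss 2000). This tree determines the color of $v$ after $t$ rounds. So it suffices to show that $R_T$ determines $T$.

Let $T$ have $n$ nodes, and let $c_T$ be the product of their $c_v$. Induction on $T$ gives three facts.

- As a polynomial in $\lambda$, $P_{j,T}$ has leading term $c_T\lambda^n$ and constant term $b_j$.
- All its coefficients except the leading one lie in the prime ideal $\mathfrak m=\langle b_1,b_2,\dots\rangle$ of $\mathbb Q(c)[b]$.
- $Q_{j,T}=c_T\lambda^nP_{j,T}(1/\lambda,1/c)$, where every $c$-indeterminate is inverted.

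Since $b_j\notin\mathfrak m^2$, Eisenstein's criterion and Gauss's lemma show that $P_{j,T}$ is irreducible over $\mathbb Q(b,c)$. By the third fact, so is $Q_{j,T}$.

The ratio of the constant coefficient to the leading one is $b_j/c_T$ for $P_{j,T}$, and $1/(b_jc_T)$ for $Q_{j,T}$. So no $P$ is a scalar multiple of any $Q$. Moreover, any scalar multiple of $P_{j,T}$ determines $j$ and $c_T$, and hence $P_{j,T}$ itself.

Unique factorization of $R_T$ therefore recovers the multiset of the $P_{j_i,T_i}$. From these we obtain the $j_i$, the $Q_{j_i,T_i}$ and then $c_v$. Finally, $R_{T_i}=(P-b_{j_i}Q)/(Q-b_{j_i}P)$, where $P$ and $Q$ are the polynomials of branch $i$. Induction on the number of nodes recovers each $T_i$. □

## Conclusion and Future Work

Grouping atoms by their neighborhoods and grouping them by their messages are different problems. The first takes almost linear time in the ground network. The second, with formulas as features and rational factors or weights, is equivalent to zeroness of polynomial recurrences. It is PSPACE-hard even to estimate the size of its answer, so any efficient general lifting method must sometimes miss almost all of the available compression, unless P = PSPACE. For generic equivalence models the two groupings of the query atoms coincide.

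The main question we leave open is the complexity of exact merging when every factor is a single clause. Proposition 1 shows that LNC does not solve it, and Theorem 2 bounds it from above, but Theorem 4 proves hardness only with a tolerance. Other directions include extending Theorem 5 to larger factors and to partly observed query predicates, and classifying the formulas that allow exact arithmetic.
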